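# The exact worst-case performance of the max-product algorithm on every graph

Claude

*Autonomous unpublished manuscript*

## Abstract

On a graph with cycles, the max-product algorithm can return an assignment that is not a *maximum a posteriori* (MAP) assignment. Wainwright, Jaakkola and Willsky showed that the assignment read from a fixed point is nevertheless optimal on each subgraph with at most one cycle per component. We strengthen this result and determine the worst-case performance of the algorithm exactly. First, we give a necessary and sufficient condition for a configuration to be a max-product assignment. It holds whenever the decisions of the algorithm stabilize with a positive margin, even if the messages never converge. Next, we extend tree-plus-cycle optimality to a sharp inequality for all subgraphs. We then prove that, for nonnegative log potentials on any graph $G$, the worst-case ratio of the max-product value to the MAP value is exactly $1/(1+\omega(G))$, where $\omega(G)$ is the value of a small linear program. This ratio is approached by models on which the standard parallel updates converge from uniform messages. Finally, we determine the exact ratio for fixed points on every factor graph.

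**Keywords:** MAP estimation; max-product; min-sum; approximation ratio; computation tree; fractional orientation

## 1 Introduction

The max-product algorithm is a message-passing method for maximizing a cost $J$ that is a sum of local terms on a graph. On a tree it is a form of dynamic programming, and is exact. It is also widely used on graphs with cycles, where two questions arise: which assignments can it return, and how far from optimal can they be?

Weiss and Freeman (2001) proved that an assignment read from a fixed point without ties cannot be improved by changing a set of variables that induces at most one cycle per component. Wainwright, Jaakkola and Willsky (2002, Theorem 3) extended this statement to subgraphs that need not be node-induced, by working with a reparameterized cost. Vinyals et al. (2010) converted node-induced optimality into approximation ratios for nonnegative costs, along the lines of Pearce and Tambe (2007). They obtained a bound independent of the graph, and better bounds for bipartite graphs, grids and graphs with node-disjoint cycles. To our knowledge, these are the best guarantees of this kind for ordinary max-product. A separate line of work modifies the updates so that fixed points without ties are exact (Weiss et al., 2007; Ruozzi and Tatikonda, 2013).

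The results on ordinary max-product give only necessary conditions, and they assume convergence of the messages. Nor do they identify the worst case on a general graph. A poor fixed point would not by itself settle that question, since the algorithm might never reach it from its usual initialization.

Our main result, Theorem 2, determines the worst case. We define a graph parameter $\omega(G)$ and prove that, for nonnegative potentials, every max-product assignment $\mathbf x^*$ satisfies

$$J(\mathbf x^*)\;\ge\;\frac{1}{1+\omega(G)}\,\max_{\mathbf x}J(\mathbf x).$$

On every graph the constant is the best possible, even for assignments obtained by running the parallel updates to convergence from uniform messages. For example, it equals $1/(d-1)$ on every $d$-regular graph with $d\ge2$, and its infimum over planar graphs is $1/5$. The bound does not follow from node-induced optimality (Example 3).

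Section 2 sets up notation. Section 3 characterizes max-product assignments and shows that stable decisions can replace convergent messages. For a single cycle, a related link between the absence of ties and optimality was obtained by Cohen et al. (2025). Section 4 contains the main theorem, together with a guarantee for runs that stop once their decisions have been constant for long enough. Section 5 treats higher-order cliques.

## 2 Background

### 2.1 Excess and overhead of a graph

Let $G=(V,E)$ be a simple graph with $N$ nodes, and let $\Gamma(s)$ be the set of neighbors of $s$. The *excess* $\operatorname{ex}_G(S)$ of a set $S\subseteq V$ is the number of edges inside $S$, minus $|S|$. A graph has at most one cycle per component if and only if no set has positive excess.

We say that $z\in\mathbb R_{\ge0}^V$ *covers* $G$ if $\sum_{s\in S}z_s\ge \operatorname{ex}_G(S)$ for all $S\subseteq V$. When $E\neq\emptyset$, the *overhead* of $G$ is

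$$\omega(G)=\min_{z\text{ covers }G}\ \max_{(s,t)\in E}\,(z_s+z_t). \tag{1}$$

An optimal $z$ can be taken to vanish at isolated nodes, so that $z_s\le\omega(G)$ for all $s$. By the max-flow min-cut theorem, $z$ covers $G$ exactly when each edge can divide a unit load between its ends so that node $s$ receives at most $1+z_s$. Thus $\omega(G)$ is the value of a linear program with $O(N+|E|)$ variables and constraints.

### 2.2 MAP estimation and max-product updates

Each node has a finite state space $\mathcal X_s$. The *potentials* $\theta_s$ and $\theta_{st}$ are the logarithms of positive compatibility functions. A MAP assignment $\widehat{\mathbf x}$ maximizes

$$J(\mathbf x)=\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t).$$

A model is *nonnegative* if all its potentials are nonnegative. This can always be arranged by subtracting from each potential its minimum.

Given log messages $m_{ts}:\mathcal X_s\to\mathbb R$, the beliefs and the max-product update are

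$$b_s=\theta_s+\sum_{t\in\Gamma(s)}m_{ts},\qquad
(\Phi m)_{ts}(x_s)=\max_{x_t}\Big\{\theta_{st}(x_s,x_t)+\theta_t(x_t)+\sum_{u\in\Gamma(t)\setminus s}m_{ut}(x_t)\Big\}. \tag{2}$$

The map $\Phi$ is continuous and preserves the entrywise order. We call $m$ a *fixed point* if each $(\Phi m)_{ts}-m_{ts}$ is a constant function. We say that $m$ *selects $x_s^*$ with margin* $\gamma>0$ if $b_s(x_s^*)\ge b_s(x_s)+\gamma$ for all $x_s\ne x_s^*$. A *max-product assignment* is a configuration selected at every node, with positive margin, by some fixed point. This is the uniqueness assumption of Wainwright et al. (2002).

A *run* is a sequence of messages that satisfies, up to additive constants,

$$m^{n+1}_{ts}=(1-\lambda^n_{ts})\,m^n_{ts}+\lambda^n_{ts}\,(\Phi m^n)_{ts},\qquad \lambda^n_{ts}\in[0,1],\quad \sum_n\lambda^n_{ts}=\infty .$$

This definition includes sequential schedules and damping. The *parallel updates* have $\lambda\equiv1$, and the *uniform initialization* is $m^0=0$.

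## 3 Characterization of max-product assignments

Fix a configuration $\mathbf x^*$. Throughout this section, potentials and messages are *centered*: we subtract constants so that they vanish at $\mathbf x^*$. Let $\sigma_s(x_s)$ be the decrease in $J$ when the single coordinate $x_s^*$ is replaced by $x_s$. In centered form,

$$\sigma_s(x_s)=-\theta_s(x_s)-\sum_{t\in\Gamma(s)}\theta_{st}(x_s,x_t^*).$$

### 3.1 Runs with stable decisions

Let $\nu^0_{ts}(x_s)=\theta_{st}(x_s,x_t^*)$ be the message that $t$ would send if it were clamped to $x_t^*$. Taking $x_t=x_t^*$ in (2) shows that $\Phi m\ge\nu^0$ for all centered $m$. Define the nonnegative numbers

$$c_{ts}(m)=(\Phi m)_{ts}(x_s^*),\qquad A_{ts}(m)=\max_{x_s}\big[\nu^0_{ts}(x_s)-m_{ts}(x_s)\big].$$

The centered form of an updated message is $(\Phi m)_{ts}-c_{ts}(m)$. We write $a^+=\max\{a,0\}$.

**Lemma 1.** *If $m$ selects $x_t^*$ with margin $\gamma$, then $c_{ts}(m)\le(A_{st}(m)-\gamma)^+$. Consequently, if an iterate $m^n$ of a run selects $x_t^*$ with margin $\gamma$, then*

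$$A_{ts}(m^{n+1})\le(1-\lambda^n_{ts})A_{ts}(m^n)+\lambda^n_{ts}\big(A_{st}(m^n)-\gamma\big)^+ . \tag{3}$$

*Proof.* We have $c_{ts}(m)=\max_{x_t}[\nu^0_{st}(x_t)-m_{st}(x_t)+b_t(x_t)]$. The bracket is zero at $x_t^*$, and is at most $A_{st}(m)-\gamma$ elsewhere. Since $\Phi m\ge\nu^0$, the centered update is at least $\nu^0_{ts}-c_{ts}(m)$, which gives (3). □

**Lemma 2.** *Suppose that a run selects $x_s^*$ with margin $\gamma$ for all $s$ in a set $W$ and all large $n$. Then the entrywise lower limit $\underline m$ of its centered messages is finite, and selects $x_s^*$ with margin $\gamma$ for $s\in W$. Moreover, $(\Phi\underline m)_{ts}\le\underline m_{ts}$ for all adjacent $s,t\in W$.*

*Proof.* A centered update is bounded in absolute value by $\max\theta_{st}-\min\theta_{st}$, so the run is bounded.

We use the following fact. If bounded sequences satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nf_n$, with $\lambda_n\in[0,1]$ and $\sum\lambda_n=\infty$, then $\limsup a_n\le\limsup f_n$. Indeed, for any $f>\limsup f_n$, we eventually have $(a_{n+1}-f)^+\le(1-\lambda_n)(a_n-f)^+$.

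Let $s,t\in W$ be adjacent, and put $\bar A_{ts}=\limsup A_{ts}(m^n)$. Applying the fact to (3) gives $\bar A_{ts}\le(\bar A_{st}-\gamma)^+$, and likewise with $s,t$ exchanged. Hence both upper limits vanish, and by Lemma 1, $c_{ts}(m^n)=0$ for all large $n$. Applying the fact to $-m^n_{ts}$ now yields

$$\underline m_{ts}\ge\liminf_n(\Phi m^n)_{ts}\ge(\Phi\underline m)_{ts}.$$

Finally, a sum of lower limits is at most the lower limit of the sum. The belief of $\underline m$ at $s\in W$ is therefore at most $-\gamma$ away from $x_s^*$. □

### 3.2 A necessary and sufficient condition

An *unwrapped deviation* from $\mathbf x^*$ consists of:

- a finite nonempty tree $U$;
- a map $\pi$ from its nodes to $V$ that sends edges to edges and is injective on the neighbors of each node;
- a state $x_v\in\mathcal X_{\pi(v)}\setminus\{x^*_{\pi(v)}\}$ for each node $v$.

With $I_{st}(x_s,x_t)=\theta_{st}(x_s,x_t)-\theta_{st}(x_s,x_t^*)-\theta_{st}(x_s^*,x_t)$, its *gain* is

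$$\sum_{(v,w)\in E(U)}I_{\pi(v)\pi(w)}(x_v,x_w)-\sum_{v\in V(U)}\sigma_{\pi(v)}(x_v).$$

This is the change in cost caused by altering $\mathbf x^*$ on a finite subtree of the universal cover of $G$.

**Theorem 1 (Characterization).** *The following statements are equivalent.*

*(a) $\mathbf x^*$ is a max-product assignment.*

*(b) Some run selects $\mathbf x^*$ with a fixed positive margin at all large iterations.*

*(c) Some centered $m$ with $\Phi m\le m$ selects $\mathbf x^*$ with positive margin.*

*(d) Every unwrapped deviation from $\mathbf x^*$ has negative gain.*

*When they hold, the parallel updates started from $\nu^0$ reach a fixed point that selects $\mathbf x^*$ within $Q=\sum_s|\Gamma(s)|(|\mathcal X_s|-1)$ iterations.*

The implication from (a) to (d) is in essence the computation tree argument of Weiss and Freeman (2001). The new content is that each of (b), (c) and (d) implies (a).

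*Proof.* A fixed point is a constant run, so (a) implies (b). Lemma 2 shows that (b) implies (c).

Define $\nu^{k+1}$ to be $\Phi\nu^k$ with its entries at $\mathbf x^*$ reset to zero. This sequence is nondecreasing. For $x_s\ne x_s^*$, the differences $w^k=\nu^k-\nu^0$ satisfy

$$w^{k+1}_{ts}(x_s)=\max\Big\{0,\ \max_{x_t\ne x_t^*}\Big[I_{st}(x_s,x_t)-\sigma_t(x_t)+\sum_{u\in\Gamma(t)\setminus s}w^k_{ut}(x_t)\Big]\Big\}.$$

In a rooted deviation, the *branch* at a non-root node consists of that node, its descendants and the edge to its parent. By induction, $w^k_{ts}(x_s)$ is the largest contribution to the gain of a possibly empty branch with at most $k$ levels, attached in direction $t$ to a copy of $s$ in state $x_s$. Hence the belief of $\nu^k$ at $x_s$, which is $-\sigma_s(x_s)+\sum_tw^k_{ts}(x_s)$, equals the largest gain of a deviation of depth at most $k$ rooted at $(s,x_s)$.

Suppose that (c) holds. Then $m\ge\Phi m\ge\nu^0$, and monotonicity gives $m\ge\nu^k$ for all $k$. Every gain is therefore negative, which is (d).

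Suppose that (d) holds. The *type* of a non-root node records its image, its parent's image and its parent's state. There are at most $Q$ types, and branches at nodes of equal type can be substituted for one another. In a branch with more than $Q$ levels, some node $v$ has a proper descendant $v'$ of the same type. If the branch at $v$ contributed more than the branch at $v'$, repeated substitution of the former for the latter would produce unbounded gains, contrary to (d). So we may replace the branch at $v$ by the smaller branch at $v'$ without lowering the contribution. It follows that $\nu^{Q+1}=\nu^Q$.

By (d), each $\nu^k$ selects $\mathbf x^*$ with positive margin. Since $\nu^k\ge\nu^0$, Lemma 1 gives $c_{ts}(\nu^k)=0$. Thus the reset has no effect, the $\nu^k$ are the parallel iterates, and $\nu^Q$ is the required fixed point. □

The argument also applies when only part of the graph has stabilized.

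**Corollary 1 (Partial stability).** *Suppose that a run eventually selects $\mathbf x^*$ with a fixed positive margin on a set $S$ and on all its neighbors. Then $\mathbf x_S^*$ is a max-product assignment of the model on $S$ obtained by clamping the neighbors outside $S$ to $\mathbf x^*$.*

*Proof.* Take $\underline m$ from Lemma 2. For $s\in S$ and $t\in\Gamma(s)\setminus S$, we have $\underline m_{ts}\ge\nu^0_{ts}$. Clamping replaces these messages by $\nu^0_{ts}$, which can only lower the updates and centered beliefs in $S$. So the restriction of $\underline m$ satisfies condition (c). □

**Example 1.** Consider binary variables on a triangle with zero node potentials, and describe a message by $h=m(0)-m(1)$.

(a) If $\theta_{st}=\mathbb 1[x_s=x_t]$, the parallel updates pass each $h\in(0,1]$ unchanged around the cycle. Distinct initial values in this range circulate forever. The messages do not converge, but condition (b) holds.

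(b) If $\theta_{st}=\mathbb 1[x_s\ne x_t]$ and all messages have the same $h\in(0,1]$, a step with $\lambda=1/4$ halves $h$. Every belief always has the unique maximizer $0$, yet $(0,0,0)$ minimizes $J$. Thus the margin in condition (b) cannot be dropped. For undamped runs with rational potentials and initial messages, unique maximizers automatically have a uniform margin, because all beliefs lie in a fixed lattice. □

### 3.3 Optimality on arbitrary subgraphs

Given centered messages, put $\delta_s=-b_s$ and $g_{st}=\theta_{st}-m_{ts}-m_{st}$. Up to a constant, the cost that Wainwright et al. (2002) attach to a subgraph $H$ is

$$F(\mathbf x;H)=\sum_{(s,t)\in E(H)}g_{st}(x_s,x_t)-\sum_{s\in V(H)}\delta_s(x_s).$$

We have $F(\mathbf x^*;H)=0$ and $F(\mathbf x;G)=J(\mathbf x)-J(\mathbf x^*)$. Equation (2) gives

$$g_{st}(x_s,x_t)\le\delta_t(x_t)+(\Phi m-m)_{ts}(x_s), \tag{4}$$

which at a fixed point is their Lemma 4. We apply it in the better of the two directions on each edge.

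**Proposition 1 (Level-set inequality).** *Let a fixed point select $\mathbf x^*$ with positive margin. For any subgraph $H$ and configuration $\mathbf x$, put $S_\tau=\{s\in V(H):\delta_s(x_s)>\tau\}$. Then*

$$F(\mathbf x;H)-F(\mathbf x^*;H)\le\int_0^\infty\operatorname{ex}_H(S_\tau)\,d\tau. \tag{5}$$

*For any prescribed node beliefs with unique maximizers, there is a model with a fixed point having those beliefs for which equality holds for all $H$ and $\mathbf x$.*

*Proof.* Lemma 2, applied to the constant run, gives $\Phi m\le m$. By (4), $g_{st}\le\min\{\delta_s,\delta_t\}$. Inequality (5) follows from the identity

$$\sum_{(s,t)\in E(H)}\min\{\delta_s,\delta_t\}-\sum_{s\in V(H)}\delta_s=\int_0^\infty\operatorname{ex}_H(S_\tau)\,d\tau, \tag{6}$$

which holds for all nonnegative $\delta$. For equality, take $\theta_s=-\delta_s$ and $\theta_{st}=\min\{\delta_s,\delta_t\}$, for which $m=0$ is a fixed point. □

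If $H$ has at most one cycle per component, the integrand in (5) is nonpositive. This recovers the tree-plus-cycle theorem.

## 4 Exact error bounds and consequences

### 4.1 The worst-case ratio

We need the dual form of (1). Given edge weights $y_{st}\ge0$ and a vector $p\in\mathbb R_{\ge0}^V$, write

$$Y_s=\sum_{t\in\Gamma(s)}y_{st},\qquad \Lambda(p)=\sum_{(s,t)\in E}\min\{p_s,p_t\}-\sum_{s\in V}p_s .$$

**Lemma 3.** *There are nonnegative edge weights $y$ with sum one, and numbers $0\le p_s\le Y_s$, such that $\Lambda(p)\ge\omega(G)$.*

*Proof.* Linear programming duality gives such weights $y$, together with multipliers $\eta_S\ge0$, for which $\sum_{S\ni s}\eta_S\le Y_s$ and $\sum_S\eta_S\operatorname{ex}_G(S)=\omega(G)$. Put $p_s=\sum_{S\ni s}\eta_S$. The sets that contain both $s$ and $t$ have total multiplier at most $\min\{p_s,p_t\}$, so $\Lambda(p)\ge\omega(G)$. □

**Theorem 2 (Exact performance).** *Let $G$ be any graph with at least one edge.*

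*(a) Let $\mathbf x^*$ satisfy any of the conditions of Theorem 1, and let $z$ cover $G$. Then for all $\mathbf x$,*

$$J(\mathbf x)-J(\mathbf x^*)\le\sum_{s\in V}z_s\,\sigma_s(x_s). \tag{7}$$

*If the model is nonnegative, then*

$$J(\widehat{\mathbf x})\le\big(1+\omega(G)\big)\,J(\mathbf x^*). \tag{8}$$

*(b) Some nonnegative model on $G$, with at most two states per node, has a max-product assignment with $J(\mathbf x^*)=1$ for which (8) is an equality.*

*(c) For every $\rho<1+\omega(G)$, there is a nonnegative model on $G$ on which the parallel updates, started from uniform messages, reach a fixed point in finitely many iterations. This fixed point selects, with positive margin, an assignment such that $J(\mathbf x^*)>0$ and $J(\widehat{\mathbf x})\ge\rho\,J(\mathbf x^*)$.*

*Proof.* (a) Take a fixed point that selects $\mathbf x^*$. In centered form it satisfies $m\ge\Phi m\ge\nu^0$, so $\delta_s\le\sigma_s$. By Proposition 1,

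$$J(\mathbf x)-J(\mathbf x^*)\le\int_0^\infty\sum_{s\in S_\tau}z_s\,d\tau=\sum_sz_s\delta_s(x_s)\le\sum_sz_s\sigma_s(x_s).$$

In terms of the original nonnegative potentials,

$$\sigma_s(x_s)\le\theta_s(x_s^*)+\sum_{t\in\Gamma(s)}\theta_{st}(x_s^*,x_t^*). \tag{9}$$

Substitute (9) into (7), with $z$ optimal in (1). Each node term receives the coefficient $z_s\le\omega(G)$, and each edge term receives $z_s+z_t\le\omega(G)$. This proves (8).

(b) Take $y$ and $p$ from Lemma 3. Call a vector $r=(r_t)_{t\in\Gamma(s)}$ *admissible at $s$* if $0\le r_t\le y_{st}$ for all $t$, and let $|r|$ be the sum of its entries. For $r$ admissible at $s$ and $r'$ admissible at $t$, define

$$\phi_{st}(r,r')=y_{st}-r_t-r'_s+\min\{|r|,|r'|\}. \tag{10}$$

This is at least $y_{st}-\max\{r_t,r'_s\}\ge0$. Let the states at $s$ be the zero vector and one admissible vector of sum $p_s$; they coincide if $p_s=0$. Set $\theta_s=0$ and $\theta_{st}=\phi_{st}$. For the messages $m_{ts}(r)=-r_t$, we find

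$$(\Phi m)_{ts}(r)=y_{st}-r_t+\max_{r'}\big[\min\{|r|,|r'|\}-|r'|\big]=y_{st}+m_{ts}(r).$$

So $m$ is a fixed point, with beliefs $b_s(r)=-|r|$. It selects the zero configuration, which has value $1$. The configuration with sums $p_s$ has value $1+\Lambda(p)\ge1+\omega(G)$.

(c) See Appendix A. □

**Remarks:** In the model of part (b), the updates need not reach the poor fixed point from uniform messages. For part (c), we add states that act as a countdown and lead the updates there in small steps. The difficulty is that nonnegativity rules out hard constraints, so the countdown has to be enforced by arbitrarily weak potentials.

### 4.2 Runs of finite length

In practice, the updates are often stopped once the decisions have been constant for some time. This rule inherits almost the same guarantee, whatever the updates would have done later. Let $\Omega=\max_{(s,t)}(\max\theta_{st}-\min\theta_{st})$.

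**Theorem 3 (Finite window).** *Suppose that the parallel updates select $\mathbf x^*$ with margin $\gamma$ at iterations $n_0,\dots,n_0+\lceil2\Omega/\gamma\rceil+k$, where $n_0,k\ge1$. Then (7) holds with $z_s+1/k$ in place of $z_s$. If the model is nonnegative, then*

$$J(\widehat{\mathbf x})\le\Big(1+\omega(G)+\frac2k\Big)J(\mathbf x^*).$$

*Proof.* Center at $\mathbf x^*$, and put $n_1=n_0+\lceil2\Omega/\gamma\rceil$. Since $n_0\ge1$, we have $A_{ts}(m^{n_0})\le2\Omega$. By Lemma 1, all $A_{ts}(m^n)$ and $c_{ts}(m^n)$ vanish for $n_1\le n\le n_1+k$. Monotonicity then gives $m^{n_1+j}\ge\nu^j$ for $0\le j\le k$, where $\nu^j$ is as in the proof of Theorem 1. Hence each of these $\nu^j$ selects $\mathbf x^*$ with margin $\gamma$, and Lemma 1 shows that $\Phi\nu^j=\nu^{j+1}$.

Let $\delta^j$ and $g^j$ be the quantities of Section 3.3 for the messages $\nu^j$, so that $0\le\delta^j_s\le\sigma_s$. By (4),

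$$g^j_{st}\le\min\{\delta^j_s,\delta^j_t\}+(\nu^{j+1}-\nu^j)_{ts}+(\nu^{j+1}-\nu^j)_{st}.$$

Summing over the edges, and using (6) and the covering property, we obtain

$$J(\mathbf x)-J(\mathbf x^*)\le\sum_sz_s\sigma_s(x_s)+\sum_s\big[\delta_s^j(x_s)-\delta_s^{j+1}(x_s)\big].$$

Average over $j=0,\dots,k-1$. The last sum telescopes and contributes at most $\frac1k\sum_s\sigma_s(x_s)$. The ratio bound follows from (9). □

### 4.3 Particular graphs

Let $\bar d$ be the largest average degree of a subgraph of $G$. If $\bar d\le2$, then $\omega(G)=0$.

**Corollary 2 (Density bounds).** *If $\bar d\ge2$, then $\bar d/2\le1+\omega(G)\le\bar d-1$. The upper bound is attained if some subgraph of average degree $\bar d$ has a spanning regular subgraph of positive degree, such as a perfect matching.*

*Proof.* The constant vector $\bar d/2-1$ covers $G$. Conversely, any cover has mean at least $\bar d/2-1$ on the nodes of a densest subgraph. Averaging $z_s+z_t$ over the edges of a spanning regular subgraph gives twice this mean. □

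**Example 2.** The exact worst-case values of $J(\mathbf x^*)/J(\widehat{\mathbf x})$ include the following.

| Graph | Ratio |
|---|---|
| Any $d$-regular graph, $d\ge2$ | $1/(d-1)$ |
| $n\times n$ grid, $n$ even | $n/(3n-4)$ |
| Planar graphs (infimum) | $1/5$ |
| Complete bipartite $K_{a,b}$, $2\le a\le b$ | $b/(a(b-1))$ |
| All cycles node-disjoint, of length at least $\ell$ (infimum) | $\ell/(\ell+2)$ |

The first three rows follow from Corollary 2. In the grid, a set $S$ meets at least $|S|/n$ rows and at least $|S|/n$ columns, so it spans at most $2|S|(1-1/n)$ edges. Planar graphs have $\bar d<6$, and Hamiltonian triangulations have $\bar d=6-12/N$.

For $K_{a,b}$, a cover is obtained by placing $a-1-a/b$ on each node of the side of size $b$. It is optimal because some $b$ edges meet all nodes, which forces $b\,\omega\ge ab-a-b$.

For the last row, $\operatorname{ex}_G(S)\le|S|/\ell$, so $\omega\le2/\ell$. For $c$ cycles of length $\ell$ joined by $c-1$ bridges, averaging over the cycle edges gives $\omega\ge2(c-1)/(c\ell)$.

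For complete graphs and even grids, the guarantees are those of Vinyals et al. (2010), and Theorem 2 shows that they are sharp. For the last row with $\ell=20$, their guarantee of $90\%$ becomes the exact value $10/11$. □

**Example 3 (Insufficiency of node-induced optimality).** Let $G$ be a four-cycle with one chord. By Corollary 2, its ratio is $2/3$. Give each cycle edge the binary potential with $\theta(0,0)=1$, $\theta(1,1)=2$ and other entries zero, and set the remaining potentials to zero. The zero configuration has value $4$, and no change of three or fewer variables improves it. It is therefore optimal on every node-induced subgraph with at most one cycle. Since the MAP value is $8$, that property alone cannot give a ratio above $1/2$. □

## 5 Generalization to higher-order cliques

Now let $E$ be a nonempty family of hyperedges $h\subseteq V$ with $|h|\ge2$, and let $J=\sum_s\theta_s+\sum_h\theta_h$. Messages $m_{hs}$ on the factor graph define the beliefs

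$$b_s=\theta_s+\sum_{h\ni s}m_{hs},\qquad b_h=\theta_h+\sum_{s\in h}(b_s-m_{hs}).$$

They form a max-product fixed point if $\max_{\mathbf x_{h\setminus s}}b_h-b_s$ is constant whenever $s\in h$. Define covers as before, using

$$\operatorname{ex}_G(S)=\sum_{h\in E}\big(|h\cap S|-1\big)^+-|S|,\qquad \omega(G)=\min_{z\text{ covers }G}\ \max_{h\in E}\sum_{s\in h}z_s .$$

**Theorem 4 (Factor graphs).** *On every hypergraph, each max-product assignment satisfies (7), and satisfies (8) if the model is nonnegative. Equality in (8), with $J(\mathbf x^*)=1$, is attained by a nonnegative model with at most two states per node.*

*Proof.* Each coordinate of a maximizer of $b_h$ maximizes the corresponding $b_s$, so that maximizer is $\mathbf x_h^*$. After centering, we therefore have $\max_{\mathbf x_{h\setminus s}}b_h=-\delta_s$, and hence $b_h\le-\max_{s\in h}\delta_s$. Since $J=\sum_sb_s+\sum_h(b_h-\sum_{s\in h}b_s)$,

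$$J(\mathbf x)-J(\mathbf x^*)\le\sum_h\Big(\sum_{s\in h}\delta_s-\max_{s\in h}\delta_s\Big)-\sum_s\delta_s=\int_0^\infty\operatorname{ex}_G(S_\tau)\,d\tau .$$

Applied to a change of one coordinate, this inequality gives $\delta_s\le\sigma_s$. The bounds now follow as in Theorem 2(a).

For equality, the duality argument of Lemma 3 gives weights $y_h\ge0$ with sum one, and numbers $0\le p_s\le\sum_{h\ni s}y_h$, such that

$$\sum_h\Big(\sum_{s\in h}p_s-\max_{s\in h}p_s\Big)-\sum_sp_s\ge\omega(G).$$

Here we use the fact that the sets meeting $h$ have total multiplier at least $\max_{s\in h}p_s$. Let the states at $s$ be the zero vector and one vector $(r^s_h)_{h\ni s}$ of sum $p_s$ with $0\le r_h^s\le y_h$. Set $\theta_s=0$ and

$$\theta_h=y_h-\sum_{s\in h}r^s_h+\sum_{s\in h}|r^s|-\max_{s\in h}|r^s|.$$

If $s_0$ attains the maximum, then $\theta_h\ge y_h-r_h^{s_0}\ge0$. The messages $m_{hs}=-r^s_h$ give $b_s=-|r^s|$ and $b_h=y_h-\max_{s\in h}|r^s|$. They form a fixed point that selects the zero configuration, of value $1$. The configuration with sums $p_s$ has value at least $1+\omega(G)$. □

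For example, suppose that every node lies in $d\ge2$ hyperedges, each of size $k$. Since $(|h\cap S|-1)^+\le\frac{k-1}{k}|h\cap S|$, the constant $d(k-1)/k-1$ is a cover. It is tight at $S=V$, so averaging over hyperedges shows that it is optimal. The exact ratio is therefore $1/\big((d-1)(k-1)\big)$.

## 6 Discussion

Max-product assignments are exactly the configurations that are strictly optimal against finite changes on the universal cover. Their worst-case quality depends only on how evenly the excess edges of the graph can be spread among its nodes. For pairwise models, the same ratio is the worst case for all runs whose decisions stabilize with a positive margin, and for the standard parallel algorithm alone.

Two questions remain. The state spaces in Theorem 2(c) grow as $\rho$ approaches $1+\omega(G)$, so uniform initialization might give a better ratio when the number of states is fixed. In addition, Theorem 4 concerns fixed points of ordinary max-product on factor graphs. We have not determined the ratio for the hypertree updates of Wainwright et al. (2002), which enforce consistency on larger intersections.

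## A Proof of Theorem 2(c)

If $\omega(G)=0$, take zero edge potentials and nonnegative node potentials with unique positive maxima. We assume from now on that $\omega=\omega(G)>0$.

### A.1 Reduction to a core

Take $y$ and $p$ from Lemma 3. Repeatedly delete nodes of degree at most one and components that are cycles, setting $p$ to zero on the deleted nodes. Neither operation decreases $\Lambda(p)$, so a nonempty induced subgraph $C$ remains. Move the weight of each edge outside $C$ to an edge of $C$, keeping its endpoint in $C$ if it has one. This preserves the inequalities $p_s\le Y_s$.

Give the nodes outside $C$ a single state, and set all potentials outside $C$ to zero. They do not affect the updates in $C$. We may thus assume that $G=C$. Every degree is then at least two, no component is a cycle, $\Lambda(p)\ge\omega$, and $Y_s\le1$ for all $s$.

### A.2 The model

Fix $\epsilon>0$, put $\beta=1/(12N^2)$, and choose an integer $K\ge 2N/(\epsilon\beta)$. The states at node $t$ are $0$, $\star$, and the pairs $(j,s)$ with $1\le j\le K$ and $s\in\Gamma(t)$. The state $(j,s)$ has *level* $j$ and *points to* $s$. The state $0$ has level zero and no pointer, and $\star$ has neither a level nor a pointer.

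Define numbers $a^j_{ts}\in[0,j/K]$ by

$$a^K_{ts}=Y_t-y_{st},\qquad a^j_{ts}=\min\Big\{\frac jK,\ Y_t,\ \max_{u\in\Gamma(t)\setminus s}a^{j+1}_{ut}\Big\}\quad(0\le j<K). \tag{11}$$

Attach an admissible vector to each state at $t$, as follows.

- The state $0$ has the zero vector, and $\star$ has a vector of sum $p_t$.
- The state $(K,s)$ has $r_s=0$ and $r_u=y_{tu}$ for $u\ne s$.
- For $j<K$, the state $(j,s)$ has any admissible vector of sum $a^j_{ts}$.

Call an edge *regular* in a configuration if both ends are in state $0$. Call it regular also if one end has level $j\ge1$ and points to the other, while the other has level $j-1$ and does not point back. With $\phi$ from (10) evaluated on the attached vectors, set

$$\theta_{st}=\phi_{st}-\epsilon\,\mathbb 1[(s,t)\text{ is not regular}],\qquad \theta_t=-\epsilon\beta\,\mathbb 1[x_t\ne0].$$

We first study the parallel updates started from the messages

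$$\mu_{ut}(x_t)=\epsilon\,\mathbb 1[x_t=(K,s)\text{ for some }s\ne u].$$

Section A.5 converts these into uniform messages and restores nonnegativity.

### A.3 The optimum on a computation tree

Let $n>K$. Unrolling (2) expresses $b^n_t(x_t)$ as the maximum of a cost $\mathcal J$ on a tree of depth $n$, with the root held in state $x_t$. The root is a copy of $t$, and its children are copies of the neighbors of $t$. Every other node of depth less than $n$ has a child for each neighbor other than its parent. The cost $\mathcal J$ is the sum of the copied potentials, plus the messages $\mu$ into each leaf from its neighbors other than its parent. The same description holds for $b^n_t-m^n_{st}$, with the root's child $s$ omitted. The following arguments apply to both trees.

All leaves have depth $n$. The *height* of a node is $n$ minus its depth. Let $\xi$ be the configuration in which each node of height $i<K$ has level $K-i$ and points to its parent, and all other nodes are in state $0$. Every edge is regular under $\xi$.

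Given a set $B$ of non-root nodes, call $v\in B$ *exposed* if it is a leaf or has a child outside $B$.

**Lemma 4.** *If $B$ has $e$ exposed nodes, then $|B|\le2Ne$.*

*Proof.* Join each unexposed node of $B$ to all its children. The resulting forest on $B$ has $e$ childless nodes, and hence at most $e$ nodes with two or more children. The remaining nodes are copies of nodes of degree two. A descending chain of them follows a non-backtracking walk in $G$, and has fewer than $N$ nodes because no component is a cycle. Each maximal chain ends immediately above a different node of one of the first two kinds. □

**Lemma 5.** *If a configuration $\mathbf x$ on the tree differs from $\xi$ exactly on the set $D$, then*

$$\mathcal J(\xi)-\mathcal J(\mathbf x)\ge\tfrac12\epsilon\beta\,|D| .$$

*Proof.* Write $\mathcal J=\mathcal J_\phi+\mathcal J_\epsilon$, where $\mathcal J_\phi$ is the sum of the terms $\phi_{st}$.

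*Step 1: the terms $\phi$.* Change $\mathbf x$ into $\xi$ one node at a time, in order of increasing height. We show that each change lowers $\mathcal J_\phi$ by at most $N/K$. Let the node being changed be a copy of $t$. Its children already agree with $\xi$. Its parent, if there is one, is a copy of some $s$ and carries a vector of sum $\alpha$.

At a leaf, the terms that depend on its vector $r$ are

$$\min\{\alpha,|r|\}-r_s\le\min\{\alpha,|r|-r_s\}\le\min\{\alpha,Y_t-y_{st}\}.$$

The state $(K,s)$ attains this bound, so nothing is lost.

At height $i$ with $1\le i\le K$, put $j=K-i$. The relevant terms depend only on $a=|r|\in[0,Y_t]$, and equal

$$f(a)=\min\{\alpha,a\}+\sum_{u\in\Gamma(t)\setminus s}\min\{a^{j+1}_{ut},a\}-a .$$

Let $\bar a=\max_{u\in\Gamma(t)\setminus s}a^{j+1}_{ut}\le(j+1)/K$. The function $f$ is $N$-Lipschitz, nondecreasing up to $\bar a$, and nonincreasing afterwards. Its maximum on $[0,Y_t]$ is thus attained at $\min\{\bar a,Y_t\}$, which by (11) is within $1/K$ of $a^j_{ts}$. The loss is at most $N/K$.

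At greater heights, including the root, all children are in state $0$. The relevant terms are then nonpositive and vanish at $r=0$, so nothing is lost. Altogether,

$$\mathcal J_\phi(\xi)-\mathcal J_\phi(\mathbf x)\ge-\frac NK|D|\ge-\tfrac12\epsilon\beta|D|. \tag{12}$$

*Step 2: the remaining terms.* Let $D_1$ consist of the nodes of $D$ of height less than $K$, and let $D_0=D\setminus D_1$. A *defect* is a leaf in $D$ or an edge that is not regular under $\mathbf x$. Let $q$ be the number of defects.

A leaf that copies $t$ receives $(|\Gamma(t)|-1)\epsilon$ from the initial messages if it agrees with $\xi$, and at most $(|\Gamma(t)|-2)\epsilon$ otherwise. Therefore

$$\mathcal J_\epsilon(\xi)-\mathcal J_\epsilon(\mathbf x)\ge\epsilon\big(q+\beta|D_0|-\beta|D_1|\big). \tag{13}$$

*Step 3: counting defects.* Let $L\subseteq D_1$ be the set of nodes whose level under $\mathbf x$ is defined and is smaller than under $\xi$. If $v\in L$ has a child $w\notin L$, then either $x_w=\star$, or the level of $w$ exceeds that of $v$ by at least two. In both cases the edge $(v,w)$ is a defect. Thus each exposed node of $L$ is a defective leaf or has a defective edge to a child. Lemma 4 gives $|L|\le2Nq$.

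Now let $v$ be an exposed node of $D_1$ that is not a leaf and whose edges to its children are all regular. It has a child $w$ that agrees with $\xi$, and so points to $v$. Regularity forces $v$ to have the same level as under $\xi$, and this level is positive. Since $v\in D$, its pointer must be wrong, so $v$ points to a child $w'$. Regularity of $(v,w')$ puts $w'$ one level below $v$, and hence $w'\in L$.

It follows that $D_1$ has at most $q+|L|\le3Nq$ exposed nodes. By Lemma 4, $|D_1|\le6N^2q$, that is, $q\ge2\beta|D_1|$. The right side of (13) is therefore at least $\epsilon\beta|D|$. Adding (12) completes the proof. □

### A.4 Convergence

The root is in state $0$ under $\xi$. By Lemma 5, the updates select the zero configuration with margin $\epsilon\beta/2$ at every iteration $n>K$.

To see that the messages converge, hold the root of either tree in a nonzero state, and consider an optimal configuration. Changing only the root of $\xi$ loses at most a constant $M$ that is independent of $n$. By Lemma 5, the optimal configuration has $|D|\le R$, where $R=\lceil2M/(\epsilon\beta)\rceil$.

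The loss relative to $\xi$ is additive over the connected components of $D$, and by Lemma 5 each component has positive loss. So $D$ is connected and contains the root. For $n>K+R$, the part of the tree within distance $R$ of the root does not depend on $n$, contains no leaves, and is in state $0$ under $\xi$. The optimal loss is then independent of $n$.

Hence each function $b^n_t-m^n_{st}$ is eventually independent of $n$, up to an additive constant. These functions determine $m^{n+1}$, so the updates reach a fixed point.

### A.5 Uniform initialization

Define

$$\theta'_t=\theta_t+\sum_{u\in\Gamma(t)}\mu_{ut}+3\epsilon,\qquad \theta'_{st}=\theta_{st}-\mu_{ts}-\mu_{st}+3\epsilon .$$

These potentials are nonnegative. Substitution in (2) shows that their parallel iterates from uniform messages are $m^n-\mu$, up to constants, with the same beliefs as before. These iterates therefore reach a fixed point that selects the zero configuration with positive margin.

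In the new model, the zero configuration has value $1+3\epsilon(N+|E|)$. The configuration with $\star$ at every node has value at least $1+\Lambda(p)\ge1+\omega$. For sufficiently small $\epsilon$, the ratio of the second value to the first exceeds $\rho$. □

## References

E. Cohen, B. Rachmut, O. Lev, and R. Zivan. Separate but equal: Equality in belief propagation for single-cycle graphs. *Artificial Intelligence*, 338:104243, 2025.

J. P. Pearce and M. Tambe. Quality guarantees on k-optimal solutions for distributed constraint optimization problems. In *IJCAI*, 2007.

N. Ruozzi and S. Tatikonda. Message-passing algorithms: Reparameterizations and splittings. *IEEE Trans. Info. Theory*, 59, 2013. arXiv:1002.3239.

M. Vinyals, J. Cerquides, A. Farinelli, and J. A. Rodríguez-Aguilar. Worst-case bounds on the quality of max-product fixed-points. In *NIPS 23*, 2010.

M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky. Tree consistency and bounds on the performance of the max-product algorithm and its generalizations. Technical Report P-2554, LIDS, MIT, 2002.

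Y. Weiss and W. T. Freeman. On the optimality of solutions of the max-product belief propagation algorithm in arbitrary graphs. *IEEE Trans. Info. Theory*, 47:736–744, 2001.

Y. Weiss, C. Yanover, and T. Meltzer. MAP estimation, linear programming and belief propagation with convex free energies. In *UAI*, 2007. arXiv:1206.5286.
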